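\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem*{theorem}{Theorem}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\T}{{\rm T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Number of Ground State Components in the Large $N$\\
Infinite Range Spin Glass Via Gaussian Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hastings argued that the ground state of the large $N$ spin glass on $V$
sites, with real symmetric Gaussian couplings, uses a number $k$ of spin
components of order $V^{2/5}$. Esfandiari and Hajiaghayi recently proved
this and found the constant. A short proof of Hastings's statement is given
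here: with probability tending to one, $k$ lies between two fixed multiples
of $V^{2/5}$. The only result needed from random matrix theory is the
location of the eigenvalues of the coupling matrix. The rest follows from a
trial state, one Gaussian comparison inequality, and an exact identity for
the removal of a single site. The same argument shows that the shift in
ground state energy per site, the mean square correlation, and the
site-to-site variance of the Lagrange multipliers are of order $V^{-2/5}$.
The limiting constants are not obtained.
\end{abstract}

\section{Introduction}

A vector spin glass becomes a convex problem when the spins have
sufficiently many components. Its ground state is then the solution of a
semidefinite program, the same one that is used to approximate the maximum
cut of a graph. The spins do not use all the components offered to them,
and the subject of this paper is how many they do use.

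The model has $V$ sites, each carrying a unit vector $s_i\in\mathbb{R}^N$.
Up to an overall factor, the energy is
\be
\sum_{i,j=1}^V H_{ij}\,s_i\cdot s_j=\ip{H}{X},\qquad X_{ij}=s_i\cdot s_j ,
\ee
where $H$ is real symmetric and $\ip{A}{B}={\rm Tr}\,AB^\T$. The large $N$
limit is taken first. For $N\ge V$ the matrix $X$ ranges over all
\emph{correlation matrices}, that is, positive semidefinite matrices with
unit diagonal. A ground state is a minimizing $X$, and the number of
components it uses is $k={\rm rank}\,X$. For instance, a ferromagnet has
$k=1$ and an antiferromagnetic triangle has $k=2$. Each ground state comes
with Lagrange multipliers $\lambda_i$ for the constraints $|s_i|=1$. We
write $\lambda$ for the diagonal matrix they form.

In the spin glass, $H$ has density proportional to
$e^{-V\tau\,{\rm Tr}H^2}$. Rescaling $H$ does not change the ground state,
so we set $\tau=1/4$. The entries $H_{ij}$, $i\le j$, are then independent
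centered Gaussians, of variance $1/V$ off the diagonal and $2/V$ on it, and
the limiting spectrum is $[-2,2]$.

Hastings~\cite{hastings} gave the bound $k(k+1)/2\le V$ for arbitrary $H$.
For Gaussian $H$ he found, by a nonrigorous supersymmetric calculation,
that $k$ is of order $V^{2/5}$, with the ratio $k/V^{2/5}$ left
undetermined. Aspelmeier and Moore~\cite{am} supported the exponent
numerically. They explained it as a balance between an energy $1/k$, the
cost of having few components, and an energy $(k/V)^{2/3}$, the cost of
using $k$ levels at the edge of the spectrum. Montanari and Sen~\cite{ms}
proved that the energy per site tends to $-2$. Bhardwaj and
Narayanan~\cite{bn} proved a lower bound of order $(V/\log^3V)^{1/7}$ on
the rank for the related problem on dense random graphs.

The exponent was established by Esfandiari and Hajiaghayi~\cite{eh}, whose
proof is the only earlier one we know. They show that $k/V^{2/5}$ converges
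in probability to $\frac52(4/15\pi)^{2/5}$, and they also treat other
orthogonally invariant ensembles. Their route is a long one. It constructs
matching primal and dual certificates with a resolvent correction, proves a
stability theorem by empirical process methods, rules out exceptional sets
of multipliers, and ends with an eigenvalue count for a preconditioned
matrix. Our aim is a proof of Hastings's result that needs no certificate,
resolvent or stability theorem.

\begin{theorem}
{\rm (a)} For every real symmetric $H$, some ground state has
$k(k+1)/2\le V$.

{\rm (b)} There are absolute constants $c,C>0$ such that, for Gaussian $H$
as above and with probability tending to one as $V\to\infty$, the ground
state $X$ is unique and
\[
cV^{2/5}\le k\le\dim\ker(H+\lambda)\le CV^{2/5}.
\]

{\rm (c)} For the same ensemble, with probability tending to one, each of
\[
e=2+\frac1V\ip{H}{X},\qquad \frac1{V^2}\sum_{i,j}X_{ij}^2,\qquad
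\frac1V\sum_i(\lambda_i-\bar\lambda)^2
\]
lies between $cV^{-2/5}$ and $CV^{-2/5}$, where $\bar\lambda$ is the
average of the $\lambda_i$.
\end{theorem}

Parts (a) and (b) are the central result of~\cite{hastings}. The difficult
inequality is the upper bound in (b), since a state of low energy can have
many tiny eigenvalues. We prove it by looking at the normalized projection
onto $r$ zero modes of $H+\lambda$. Gaussian comparison shows that this
state pays essentially one unit of energy per unit of nonuniformity over
the sites. The zero mode equation shows that it pays at most $0.96$ units,
because every $\lambda_i$ is at least $1.05$. So the state is nearly
uniform, and its energy above the edge is $O(V^{-2/5})$. The spectrum of
$H$ leaves room for only $O(V^{2/5})$ such modes.

Sections II and III contain the facts that hold for any $H$. Section IV
bounds the ground state energy with a trial state, and section V develops
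the comparison inequality. Section VI proves (b) and (c). Section VII
relates the steps to earlier work, and section VIII concludes. Two
appendices hold elementary Gaussian estimates.

A word on notation. We put $\delta=V^{-2/5}$. The letters $c,C$ denote
positive absolute constants which may change from line to line, and
``w.h.p.'' means with probability tending to one. The operator norm is
$\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the length of a
vector is $|\cdot|$. A \emph{density matrix} is a $V$-by-$V$ positive
semidefinite matrix $\rho$ of trace one. Its energy above the edge and its
nonuniformity are
\be
\En(\rho)=\ip{H+2}{\rho},\qquad
\Delta(\rho)^2=\sum_i\bigl(\sqrt{\rho_{ii}}-V^{-1/2}\bigr)^2 .
\ee
Thus $e$ is the minimum of $\En(X/V)$ over correlation matrices.

\section{Lagrange Multipliers at Zero Temperature}

We first recall the equations obeyed by a ground state of an arbitrary $H$.
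Write $X=\Phi\Phi^\T$, where $\Phi$ has rows $s_i$. Each spin minimizes the
energy with the others held fixed, so $\sum_jH_{ij}s_j=-\lambda_is_i$ for
some real $\lambda_i$. The matrix $S=H+\lambda$ satisfies
\be
\label{kkt}
S\Phi=0,\qquad S\succeq0 .
\ee
The first statement is the definition of $\lambda$. For the second, take
$x\in\mathbb{R}^V$ and tilt the spins into a new direction, replacing $s_i$
by $(\sqrt{1-t^2x_i^2}\,s_i,\,tx_i)$. On correlation matrices,
$\ip{H}{\cdot}$ and $\ip{S}{\cdot}$ differ by a constant. Since $S\Phi=0$,
the energy changes by $t^2x^\T Sx+O(t^4)$, and this cannot be negative.

Equation (\ref{kkt}) gives $k\le\dim\ker S$. The relation
$H\Phi=-\lambda\Phi$ also gives two sum rules,
\be
\label{sums}
\sum_i\lambda_i=-\ip{H}{X},\qquad
\sum_i\lambda_i^2=\|H\Phi\|_F^2\le V\|H\|^2 .
\ee

The minimum energy is a concave function of $H$, and every ground state is
a supergradient of it. A finite concave function is differentiable almost
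everywhere. Hence for Gaussian couplings $X$ is almost surely unique, and
so is $\lambda_i=-(HX)_{ii}$.

\section{Number of Components for Arbitrary Couplings}

Part (a) follows from the argument of Barvinok and
Pataki~\cite{barvinok,pataki}, which we repeat. Take a ground state of
least rank $k$, with $s_i\in\mathbb{R}^k$. If $k(k+1)/2>V$, there is a
nonzero symmetric $k$-by-$k$ matrix $B$ with $s_i^\T Bs_i=0$ for all $i$.
Then $\Phi(1+tB)\Phi^\T$ is a correlation matrix as long as
$1+tB\succeq0$. Its energy is affine in $t$ and minimal at $t=0$, so it is
constant. Moving $t$ until $1+tB$ first becomes singular gives a ground
state of smaller rank, a contradiction.

\section{Edge of the Spectrum and a Trial State}

From here on $H$ is Gaussian, with eigenvalues $E_1\le\dots\le E_V$. We
show in this section that w.h.p.
\be
\label{trial}
e\le C\delta .
\ee

We quote one fact about the spectrum. Let $\gamma_j$ be the $j/V$ quantile
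of the semicircle law on $[-2,2]$. For each fixed $\eta>0$, w.h.p.\
$\max_j|E_j-\gamma_j|\le V^{-2/3+\eta}$. This follows from Theorem 2.2
of~\cite{eyy}, applied to $\sqrt{V/(V+1)}\,H$. The semicircle has a square
root edge, so w.h.p., for all $j$,
\be
\label{edge}
\|H\|\le2+V^{-1/2},\qquad
c\Bigl(\frac jV\Bigr)^{2/3}-V^{-1/2}\le 2+E_j\le
C\Bigl(\frac jV\Bigr)^{2/3}+V^{-1/2}.
\ee

Let $3\le m\le V$ be nonrandom. By orthogonal invariance, the span of the
lowest $m$ eigenvectors is a uniformly distributed subspace. So is the
column span of a $V$-by-$m$ matrix $G$ of independent standard Gaussians,
and we couple $G$ to $H$ so that the two subspaces coincide. Let $g_i$ be
the rows of $G$ and put $z_i=|g_i|^2/m-1$. The $z_i$ are independent, with
$\Ex z_i^2=2/m$ and $\Ex z_i^4\le60/m^2$. By Chebyshev's inequality,
w.h.p.
\be
\label{rows}
\frac1V\sum_iz_i^2\le\frac3m,\qquad\mbox{and hence}\qquad
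\frac{\|G\|_F^2}{mV}=\frac1V\sum_i(1+z_i)\le2 .
\ee

Now take $m=\lceil1/\delta\rceil$, and let $\Psi$ have the unit rows
$g_i/|g_i|$. The $i$-th row of $\Psi-G/\sqrt m$ has length
$|1-\sqrt{1+z_i}|\le|z_i|$. The matrix $A=H-E_1$ is positive semidefinite,
has norm at most $5$, and is at most $E_m-E_1$ on the column span of $G$.
Therefore
\[
\ip{A}{\Psi\Psi^\T}\le\frac2m\ip{A}{GG^\T}+10\,\|\Psi-G/\sqrt m\|_F^2
\le4V(E_m-E_1)+\frac{30V}m .
\]
So $e\le2+E_1+4(E_m-E_1)+30/m$, and (\ref{edge}) gives (\ref{trial}).

The multipliers are then close to $2$ in mean square. By (\ref{sums}) we
have $\bar\lambda=2-e$, and w.h.p.
\be
\label{sigma}
\sigma^2:=\frac1V\sum_i(2-\lambda_i)^2\le4-4(2-e)+\|H\|^2\le C\delta .
\ee

\section{Gaussian Comparison}

Here we derive lower bounds on the energy that hold for a whole family of
states at once. Two standard results are used.

The first is the Sudakov--Fernique inequality (Theorem 2.2.3
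of~\cite{at}). If $x_t$ and $y_t$ are continuous Gaussian processes on a
compact set, with $\Ex x_t=\Ex y_t$ and
${\rm Var}(x_t-x_{t'})\le{\rm Var}(y_t-y_{t'})$ for all $t,t'$, then
$\Ex\max x_t\le\Ex\max y_t$.

The second is Gaussian concentration (Theorem 5.6 of~\cite{blm}). An
$L$-Lipschitz function of a standard Gaussian vector exceeds its mean by
more than $t$ with probability at most $e^{-t^2/2L^2}$.

\subsection{General Inequality}

Let $\mathcal K$ be a compact set of density matrices and $\psi$ a
continuous function on it, both nonrandom. Let $g_{ia}$, $1\le i,a\le V$,
be independent standard Gaussians. For $\rho$ with eigenvalues
$q_1\ge\dots\ge q_V$, define
\[
\xi_i(\rho)=\Bigl(\frac1V\sum_aq_ag_{ia}^2\Bigr)^{1/2},\qquad
M=\Ex\max_{\rho\in\mathcal K}
\Bigl[2\sum_i\xi_i(\rho)\sqrt{\rho_{ii}}+\psi(\rho)\Bigr].
\]
We claim that w.h.p.
\be
\label{compare}
\En(\rho)\ge\psi(\rho)+2-M-V^{-9/20}\qquad\mbox{for all }\rho\in\mathcal K .
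\ee

To prove this, index the states by their spectral decompositions
$\rho=\sum_aq_av_av_a^\T$, with the $q_a$ in decreasing order and the $v_a$
orthonormal. Consider the processes
\[
x=-\ip{H}{\rho}+\psi(\rho),\qquad
y=\frac2{\sqrt V}\sum_{i,a}q_a\,g_{ia}(v_a)_i+\psi(\rho).
\]
They have the same means. We can write $H=(B+B^\T)/\sqrt{2V}$ with $B$ a
matrix of independent standard Gaussians, so that
$\ip{H}{\rho}=\sqrt{2/V}\ip{B}{\rho}$. The increments of $x$ and $y$
therefore have variances
\[
\frac2V\|\rho-\rho'\|_F^2\qquad\mbox{and}\qquad
\frac4V\sum_a|q_av_a-q'_av'_a|^2 .
\]
Put $c_a=v_a\cdot v_a'$. Dropping the terms $a\ne b$ from
$\ip{\rho}{\rho'}=\sum_{a,b}q_aq'_b(v_a\cdot v'_b)^2$ gives
\[
2\sum_a|q_av_a-q'_av'_a|^2-\|\rho-\rho'\|_F^2
\ge\sum_a\bigl[(q_a-q'_a)^2+2q_aq'_a(1-c_a)^2\bigr]\ge0 .
\]
Hence $\Ex\max x\le\Ex\max y$. Since $\rho_{ii}=\sum_aq_a(v_a)_i^2$, the
Cauchy--Schwarz inequality in the index $a$ shows that $\Ex\max y\le M$.

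Finally, $\|\rho\|_F\le1$, so $\max x$ is a $\sqrt{2/V}$-Lipschitz function
of $B$. It exceeds $M+V^{-9/20}$ with probability at most
$\exp(-V^{1/10}/4)$. As $x=2-\En(\rho)+\psi(\rho)$, this proves
(\ref{compare}).

\subsection{Cost of Using Few Components}

Let $\mathcal K$ consist of the matrices $X/V$ with $X$ a correlation
matrix, and let $\psi(\rho)=\frac16\|\rho\|_F^2$. Then $\rho_{ii}=1/V$, and
\be
\label{M1}
M\le\Ex\max_q\Bigl[\frac2V\sum_i\Bigl(\sum_aq_ag_{ia}^2\Bigr)^{1/2}
+\frac16\sum_aq_a^2\Bigr]\le2+CV^{-9/20},
\ee
where $q$ runs over probability vectors. The second inequality comes from
bounding the square root by a cubic polynomial, as done in appendix A. By
(\ref{compare}), w.h.p.\ every correlation matrix obeys
\be
\label{few}
\En(X/V)\ge\frac{\|X\|_F^2}{6V^2}-CV^{-9/20}.
\ee
The error term is $o(\delta)$.

\subsection{Cost of Nonuniformity}

Next fix a nonrandom $r\le V$. Let $\mathcal K$ consist of the matrices
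$P/r$ with $P$ an orthogonal projection of rank $r$, and let
$\psi=0.98\,\Delta^2$. Now the vector $\xi$ does not depend on $\rho$, and
each $V\xi_i^2$ is an average of $r$ squared standard Gaussians. Let $u$
and $w$ be the unit vectors with entries $u_i=V^{-1/2}$ and
$w_i=\sqrt{\rho_{ii}}$. We have
\[
2\,\xi\cdot w=1+|\xi|^2-|w-\xi|^2,\qquad
0.98\,|w-u|^2\le|w-\xi|^2+49\,|\xi-u|^2 ,
\]
the second by the weighted triangle inequality
$|p+p'|^2\le\frac{50}{49}|p|^2+50|p'|^2$. Also $\Ex|\xi|^2=1$ and
$\Ex|\xi-u|^2\le\Ex(V\xi_1^2-1)^2=2/r$. Adding the two displayed relations
gives $M\le2+98/r$. Thus w.h.p.\ every projection of rank $r$ obeys
\be
\label{nonuniform}
\En(P/r)\ge0.98\,\Delta(P/r)^2-\frac{98}r-V^{-9/20}.
\ee

\section{Ground State for Gaussian Couplings}

We now prove (b) and (c). We work on the event that (\ref{trial}),
(\ref{edge}), (\ref{sigma}) and (\ref{few}) all hold, and $X$ again denotes
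the ground state.

\subsection{Lower Bound on $k$}

The matrix $X/V$ has $k$ nonzero eigenvalues summing to one. Together with
(\ref{few}) and (\ref{trial}), this gives
\be
\label{lower}
\frac1k\le\frac{\|X\|_F^2}{V^2}\le6e+CV^{-9/20}\le C\delta .
\ee
So $k\ge cV^{2/5}$.

\subsection{Removing One Site}

For the upper bound we need to know that no single multiplier is too
small. We show that w.h.p.
\be
\label{field}
\lambda_i\ge1.05\qquad\mbox{for every }i .
\ee

Fix a site $i$, and let $h=(H_{ij})_{j\ne i}$ be its couplings. A hat on
$H$, $S$ or $X$ means that row and column $i$ are deleted, and $\hat\Phi$
is $\Phi$ without row $i$. Let $X'$ be the ground state of the smaller
system $\hat H$, with multipliers $\lambda'$, and let
$S'=\hat H+\lambda'$. These depend only on $\hat H$ and so are independent
of $h$. Put
\[
\mu=S_{ii}=\lambda_i+H_{ii}\ge0,\qquad R=\ip{S'}{\hat X}\ge0 .
\]
The number $R$ is the energy released when the other spins relax after site
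$i$ is removed.

The equation $S\Phi=0$ splits into
\be
\label{split}
\hat S\hat\Phi=-h\,s_i^\T,\qquad \hat\Phi^\T h=-\mu s_i ,
\ee
which together give $\ip{\hat S}{\hat X}=\mu$. The matrix $\hat S-S'$ is
diagonal and $\hat X-X'$ has zero diagonal, so
$\ip{\hat S-S'}{\hat X-X'}=0$. Expanding this and using $\ip{S'}{X'}=0$, we
get the exact identity
\[
\mu=\ip{\hat S}{X'}+R .
\]
Since $S\succeq0$, the Cauchy--Schwarz inequality gives
$\mu\hat S\succeq hh^\T$. Therefore
\be
\label{cavity}
\mu^2\ge h^\T X'h+\mu R .
\ee
We bound the two terms in turn. All the estimates are uniform in $i$.

\emph{The first term.} Adjoin to $X'$ a spin at site $i$ orthogonal to all
the others. The resulting correlation matrix has energy
\[
\ip{\hat H}{X'}+H_{ii}\le\ip{\hat H}{\hat X}+H_{ii}
\le\ip{H}{X}+2\sum_{j\ne i}|h_j|\le\ip{H}{X}+2\sqrt V\|H\| .
\]
So (\ref{few}) and (\ref{trial}) give $\|X'\|_F^2\le C\delta V^2$. Given
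$\hat H$, the quantity $h^\T X'h$ has mean $1-1/V$, and this bound on $X'$
makes its fluctuations small. The tail bounds in appendix B show that
w.h.p., for all $i$,
\be
\label{tails}
h^\T X'h\ge1-o(1),\qquad
\frac1{\sqrt V}\sum_{j\ne i}|h_j|\ge\sqrt{2/\pi}-o(1),\qquad
|H_{ii}|=o(1).
\ee

\emph{The second term.} By (\ref{split}), the row of $S'\hat\Phi$ at site
$j$ is $-h_js_i+(\lambda'_j-\lambda_j)s_j$. To remove the unknown multiple
of $s_j$, test it against the matrix $Y$ with rows
\[
y_j=-{\rm sgn}(h_j)\,(s_i-X_{ij}s_j),\qquad j\ne i .
\]
These rows satisfy $y_j\cdot s_j=0$ and $|y_j|\le1$. The Cauchy--Schwarz
inequality for the positive semidefinite form $S'$ gives
\be
\label{cs}
\Bigl(\sum_{j\ne i}|h_j|(1-X_{ij}^2)\Bigr)^2
=\ip{Y}{S'\hat\Phi}^2\le R\,\ip{Y}{S'Y}.
\ee
On the right, (\ref{sums}) applied to $\hat H$ gives
\[
\ip{Y}{S'Y}\le V\|H\|+\sum_j|\lambda'_j|\le2V\|H\|\le(4+o(1))V .
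\]
On the left, we use $|h|\le\|H\|$, $|X_{ij}|\le1$, and
$\sum_jX_{ij}^2=(X^2)_{ii}\le\|X\|\le\|X\|_F$. With (\ref{lower}), these
give
\[
\sum_{j\ne i}|h_j|X_{ij}^2\le\|H\|\,\|X\|_F^{1/2}\le CV^{2/5}=o(\sqrt V).
\]
Hence (\ref{tails}) and (\ref{cs}) yield $R\ge\frac1{2\pi}-o(1)$, which
exceeds $0.15$ for large $V$.

Equation (\ref{cavity}) now gives $\mu^2-0.15\,\mu\ge1-o(1)$. On the
interval $0\le\mu\le1.07$ the left side is less than $0.99$. So
$\mu>1.07$, and (\ref{field}) follows because $H_{ii}=o(1)$.

\subsection{Upper Bound on $k$}

Let $r=\lceil L/\delta\rceil$, where $L\ge1$ is a constant to be chosen.
The constants $c,C$ below do not depend on $L$. We may assume that
(\ref{field}) holds, and that (\ref{nonuniform}) holds for this $r$.

Suppose that $\dim\ker S\ge r$. Let $P$ project onto an $r$-dimensional
subspace of the kernel, put $\rho=P/r$, and write
$\sqrt{\rho_{ii}}=V^{-1/2}+x_i$, so that $\Delta^2=\sum_ix_i^2$. Since
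$\ip{S}{\rho}=0$,
\begin{align}
\En(\rho)=\sum_i(2-\lambda_i)\rho_{ii}
&=e+\frac2{\sqrt V}\sum_i(2-\lambda_i)x_i+\sum_i(2-\lambda_i)x_i^2
\nonumber\\
&\le e+2\sigma\Delta+0.95\,\Delta^2\nonumber\\
&\le C\delta+0.96\,\Delta^2 .
\label{upper}
\end{align}
The second line uses (\ref{field}). The third uses
$2\sigma\Delta\le100\sigma^2+0.01\Delta^2$ with (\ref{trial}) and
(\ref{sigma}).

On the other hand, (\ref{nonuniform}) gives
$\En(\rho)\ge0.98\,\Delta^2-99\,\delta$. Comparing the two bounds, we find
$\Delta^2\le C\delta$, and then (\ref{upper}) gives
$\En(\rho)\le C\delta$. But $\ip{H}{P}$ is at least the sum of the lowest
$r$ eigenvalues of $H$, so by (\ref{edge})
\[
\En(\rho)\ge\frac1r\sum_{j\le r}(2+E_j)\ge cL^{2/3}\delta-V^{-1/2}.
\]
This is a contradiction once $L$ is a large enough absolute constant. Hence
w.h.p.\ $k\le\dim\ker S<\lceil LV^{2/5}\rceil$, and (b) is proved.

\subsection{Energy, Correlations, and Multipliers}

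Now that $1/k\ge c\delta$, the chain (\ref{lower}) shows that both $e$ and
$\|X\|_F^2/V^2$ lie between $c\delta$ and $C\delta$. The variance of the
multipliers equals $\sigma^2-e^2$. In view of (\ref{sigma}), it remains
only to show that $\sigma^2\ge c\delta$.

Take the matrix $G$ of section IV with $m=\lceil\kappa/\delta\rceil$, for a
small constant $\kappa>0$. By $S\succeq0$, (\ref{edge}) and (\ref{rows}),
w.h.p.
\begin{align*}
0\le\frac{\ip{S}{GG^\T}}{mV}
&=\frac{\ip{H+2}{GG^\T}}{mV}-\frac1V\sum_i(2-\lambda_i)(1+z_i)\\
&\le C\kappa^{2/3}\delta+o(\delta)-e+\sigma\sqrt{3\delta/\kappa},
\end{align*}
with $C$ independent of $\kappa$. Choose $\kappa$ so small that the first
two terms total at most $e/2$. Then $\sigma^2\ge c\delta$, which completes
the proof of the theorem.

\section{Connection with Earlier Arguments}

The two energy scales in the proof are those of Aspelmeier and
Moore~\cite{am}. The trial state of section IV, made by normalizing the
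rows of a basis of edge eigenvectors, is that of Montanari and
Sen~\cite{ms}, used here with $V^{2/5}$ vectors. A Gaussian basis for the
edge eigenspace is also used in~\cite{eh}.

For states of rank one, the comparison in section V is the classical proof
that the largest eigenvalue of $H$ has mean at most $2$~\cite{ds}. For
higher rank, the increment bound is a special case of an inequality of
Araki and Yamagami~\cite{ay}. Bhardwaj and Narayanan~\cite{bn} used the
Sudakov--Fernique inequality to obtain an energy cost of order $1/r$ at
rank $r$. They cover the possible overlap matrices by a net, which leaves
an error of order $r\sqrt{\log V/V}$, too large at $r=V^{2/5}$. Indexing
each state by its own eigenbasis removes the net. Keeping the diagonal of
$\rho$ free then gives (\ref{nonuniform}) from the same inequality.

Esfandiari and Hajiaghayi~\cite{eh} pointed out that mean square control of
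the multipliers does not bound the number of zero modes, since a few
exceptional sites might create more. They exclude this by deleting a set of
sites, optimizing over the rest, and applying their stability theorem.
Section VI B is a single-site relative of that step. It can be elementary
because the last step asks so little of it: any fixed lower bound on the
$\lambda_i$ greater than $1$ would do, after adjusting the coefficient
$0.98$ in (\ref{nonuniform}). The two terms in (\ref{cavity}) correspond to
the cavity field and the reaction field of mean field theory. For local
fields in vector spin glasses, see Bray and Moore~\cite{bm}.

The main saving is in section VI C. We never approximate $X$ or $\lambda$
by explicit matrices, and we never analyze the spectrum of $H+\lambda$
beyond its kernel. The price is that the constants of~\cite{eh} are lost,
and that the proof depends on the entries of $H$ being Gaussian.

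\section{Conclusion}

We have proved that the ground state of the large $N$ spin glass with real
Gaussian couplings uses of order $V^{2/5}$ components, with probability
tending to one. Since the ground state is unique, this also locates the
crossover in $N$ at zero temperature. W.h.p.\ the $N$-component model has
the large $N$ ground state if $N\ge CV^{2/5}$, and has strictly higher
energy if $N<cV^{2/5}$. We have not considered positive temperature, the
excitation spectrum, or the Hermitian and symplectic ensembles, which are
also discussed in~\cite{hastings}.

\section*{Appendix A: Cubic Bound on the Square Root}

We prove the second inequality in (\ref{M1}). For $z\ge-1$,
\[
2+z-2\sqrt{1+z}=\frac{z^2}{(1+\sqrt{1+z})^2}\ge\frac{z^2}{2(2+z)}
\ge\frac{z^2(10-z)}{72},
\]
because $(2+z)(10-z)\le36$. Thus $2\sqrt{1+z}\le p(z)$, where
$p(z)=2+z-z^2(10-z)/72$.

Put $\zeta_{ia}=g_{ia}^2-1$ and $z_i(q)=\sum_aq_a\zeta_{ia}$. The first
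three moments of $z_i(q)$ are $0$, $2\sum_aq_a^2$ and $8\sum_aq_a^3$, so
\[
\Ex\,p(z_i(q))=2-\frac{20\sum_aq_a^2-8\sum_aq_a^3}{72}
\le2-\frac16\sum_aq_a^2 .
\]
Since $\sum_aq_a=1$, we can write
\[
p(z_i(q))=\sum_{a,b,d}q_aq_bq_d\,f_i^{abd},\qquad
f_i^{abd}=2+\zeta_{ia}-\frac{\zeta_{ia}\zeta_{ib}(10-\zeta_{id})}{72}.
\]
Let $D^{abd}=V^{-1}\sum_i(f_i^{abd}-\Ex f_i^{abd})$. The weights
$q_aq_bq_d$ are nonnegative and sum to one. So for every $q$, the bracket
in (\ref{M1}) is at most $2+\max_{a,b,d}D^{abd}$.

Each $D^{abd}$ is an average of $V$ independent centered variables whose
sixtieth moments are bounded by an absolute constant. In the expansion of
$\Ex(D^{abd})^{60}$, only terms in which no site occurs exactly once
survive, so $\Ex(D^{abd})^{60}\le CV^{-30}$. There are $V^3$ triples, and
therefore
\[
\Ex\max_{a,b,d}D^{abd}\le(CV^{3-30})^{1/60}\le CV^{-9/20}.
\]

\section*{Appendix B: Tail Bounds at One Site}

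We prove (\ref{tails}). Condition on $\hat H$, and let $p_a\ge0$ be the
eigenvalues of $X'/V$. They sum to $1-1/V$, and $h^\T X'h$ is distributed
as $\sum_ap_ag_a^2$ with independent standard Gaussians $g_a$. From
$e^{-y}\le1-y+y^2/2$ for $y\ge0$ we get
\[
\Ex\,e^{-tp_ag_a^2}\le\exp\bigl(-tp_a+\tfrac32t^2p_a^2\bigr),
\qquad t\ge0 .
\]
Markov's inequality with the best $t$ then gives
\[
\mathbb{P}\bigl(h^\T X'h\le1-1/V-\eta\ \big|\ \hat H\bigr)
\le\exp\Bigl(-\frac{\eta^2}{6\sum_ap_a^2}\Bigr).
\]
Take $\eta=V^{-1/10}$. The event $\|X'\|_F^2\le C\delta V^2$ depends only
on $\hat H$, and on it the right side is at most $e^{-cV^{1/5}}$. So the
probability that this event occurs and the first bound in (\ref{tails})
fails, for some $i$, is at most $Ve^{-cV^{1/5}}$. Section VI B showed that
w.h.p.\ the event occurs for every $i$.

The quantity $V^{-1/2}\sum_{j\ne i}|h_j|$ has mean $(1-1/V)\sqrt{2/\pi}$
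and is a $V^{-1/2}$-Lipschitz function of the standard Gaussian vector
$\sqrt V\,h$. It falls more than $V^{-1/4}$ below its mean with probability
at most $e^{-\sqrt V/2}$. Likewise $|H_{ii}|>V^{-1/4}$ has probability at
most $2e^{-\sqrt V/4}$. Summing over $i$ gives the other two bounds.

\end{document}
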